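# A Short Proof of the Regret and Violation Bounds for Online CMDPs with Anytime Adversarial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Yu, Lee, Liu and Wei (2025) gave $\tilde O(\sqrt K)$ bounds on the regret and strong constraint violation of their algorithm OMDPD for constrained Markov decision processes (CMDPs). The bounds cover stochastic and adversarial costs and do not need Slater's condition. We prove them with three short lemmas, importing only the inequalities of Hoeffding and Bernstein. The main simplification is a scalar inequality for the likelihood ratio of a trajectory, which replaces the whole value-function analysis. It keeps the dependence on the support size of the transitions and lowers the additive term from $S^2AH^3$ to $S^2AH^2$. We treat the update that the original proof analyzes, with one confidence constant corrected for stochastic costs. The printed pseudocode differs from that update, and we show that it can have linear regret.

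## 1 Introduction

In online safe reinforcement learning, an agent learns to collect reward in an unknown environment while keeping an expected cost below a threshold. The problem becomes harder when an adversary changes the cost in every episode, and when a safe episode cannot compensate for an unsafe one. Theorem 5.1 of Zhu et al. (2025) states that the Optimistic Mirror Descent Primal-Dual algorithm (OMDPD) attains $\tilde O(\sqrt K)$ regret and violation over $K$ episodes even in this setting.

Their proof uses nine lemmas of its own and five imported from the reinforcement learning literature. Its heaviest part controls the error caused by the unknown transitions. That part expands a difference of value functions, treats the first-order term by a Bellman law of total variance, and treats the remainder by a second-order estimate of Chen and Luo (2021).

We consider two questions. **RQ1:** Can the same bounds be proved without this machinery? **RQ2:** Can such a proof keep the factor $\sqrt{\mathcal N}$, where $\mathcal N$ is the largest support size of a true transition, in place of $\sqrt S$?

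| Step | Zhu et al. (2025) | This paper |
|---|---|---|
| Good event | Lemmas 5.6, 5.7; imported Lemma E.2 | Lemma 5.3 |
| Estimation error | Lemmas 5.10, E.6; imported Lemmas E.1, E.3–E.5 | Lemma 5.4 |
| Optimization error | Lemmas 5.8, 5.9, 5.11–5.13 | Lemma 5.5 |
| Additive term | $S^2AH^3$ | $S^2AH^2$ |

*Table 1: The structure of the two proofs.*

Both answers are positive. Our contributions are the following.

- We bound the distance between the true and the modeled law of an entire trajectory by an elementary argument (Lemma 5.4). The bound involves no reward or cost, so it handles rewards, stochastic costs and adaptive adversarial costs together.
- We give a complete proof of the theorem with explicit constants and the original formulas for $\alpha$, $\beta$ and $\eta_k$. Remark 4.1 lists the three places where the algorithm we analyze differs from the printed one. Appendix C, which is not part of the proof, shows that a correction is unavoidable.

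## 2 More Related Work

**Constrained online learning.** Our optimization lemma condenses known arguments: the analysis of optimistic mirror descent by Rakhlin and Sridharan (2013) and the exponential potential of Sinha and Vaze (2024). These were combined by Lekeufack and Jordan (2024) and by Zhu et al. (2025). Building on Yu, Lee and Lee (2026), Yu, Wei and Lee (2026) obtain $\tilde O(\sqrt K)$ guarantees for linear CMDPs, with a different algorithm and a different dependence on the dimensions. Their Table 1 also lists a recent tabular result for adversarial losses and constraints, whose proof we have not examined. We know of no second proof of the bounds for OMDPD.

**Comparing trajectory laws.** Expanding a log-likelihood ratio in the variables $\sqrt{\tilde p/p}-1$ is a classical device of Le Cam (see van der Vaart, 1998, Chapter 7). Kabanov, Liptser and Shiryaev (1986) bound total variation through conditional Hellinger distances. In reinforcement learning, Hellinger comparisons of trajectories appear in Foster et al. (2021), Levy et al. (2026) and Zhang (2026). Foster et al. (2024, Lemma D.2) give the relevant subadditivity inequality.

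Applied directly here, that inequality gives $\sqrt S$ instead of $\sqrt{\mathcal N}$, because a plausible model can put mass on every state outside the true support. In our argument this mass enters only a conditional mean, and therefore only the additive term.

## 3 Preliminaries

**Notation.** Let $[x]^+=\max\{x,0\}$, and let $\|\cdot\|$ be the Euclidean norm. Inequalities between vectors hold entrywise. We write $z=(s,a,h)$ for a state, an action and a step.

The CMDP has $S$ states, $A$ actions, horizon $H$, a known initial distribution and an unknown kernel $p(s'|z)$. Put
$$\mathcal N=\max_z|\{s':p(s'|z)>0\}|.$$
In episode $k$ the agent follows a Markov policy $\pi_k$. The reward vectors $r_k\in[0,1]^{SAH}$ are i.i.d. with mean $\bar r$ and are observed along the trajectory. The cost vectors $d_k\in[-1,1]^{SAH}$ are of one of two kinds.

- **Stochastic cost.** They are i.i.d. with mean $\bar d$ and are observed along the trajectory. We set $c_k=\bar d$.
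- **Adversarial cost.** They are arbitrary, may depend on the past, and are revealed in full after the episode. We set $c_k=d_k$.

The occupancy measure $q^\pi(p')\in\mathbb R^{SAH}$ lists the probabilities of visiting each $z$ under policy $\pi$ and kernel $p'$. Its entries sum to $H$. Let $\mathcal Q$ be the set of these vectors over all policies and kernels, and write $\bar q_k=q^{\pi_k}(p)$.

The comparator $q^*=q^{\pi^*}(p)$ maximizes $\bar r^\top q^\pi(p)$ subject to $c_k^\top q^\pi(p)\le0$ for all $k$. We assume that this problem is feasible. The performance measures are
$$\mathrm{Regret}(K)=\sum_{k=1}^K\bar r^\top(q^*-\bar q_k),\qquad \mathrm{Violation}(K)=\sum_{k=1}^K[c_k^\top\bar q_k]^+ .$$

Fix a differentiable, 1-strongly convex function $U$ on $\mathcal Q$. Its Bregman divergence is
$$\mathcal D(x,y)=U(x)-U(y)-\langle\nabla U(y),x-y\rangle\ \ge\ \tfrac12\|x-y\|^2 .$$
We assume that $\mathcal C=\sup_{x,y\in\mathcal Q}\mathcal D(x,y)$ is positive and finite.

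## 4 Main Algorithm

This section recalls OMDPD, which is due to Zhu et al. (2025).

### 4.1 Optimistic Estimates

For $\delta\in(0,1)$, let $L_\delta=\ln(12SAHK/\delta)$ and $L_p=\ln(6SAHK/\delta)$. Set $L=L_\delta$ for adversarial costs and $L=2L_\delta$ for stochastic costs. Let $b=1+\sqrt L$.

Let $n_k(z)$ be the maximum of 1 and the number of visits to $z$ before episode $k$. Let $\hat r_k,\hat d_k,\hat p_k$ be the empirical means from those visits, taken to be zero at unvisited $z$. For $k\ge2$ define
$$\tilde r_k=\hat r_k+\sqrt{L/n_k},\qquad 
\tilde d_k=\begin{cases}\hat d_k-\sqrt{L/n_k}&\text{(stochastic cost)},\\ d_k&\text{(adversarial cost)}.\end{cases}$$
Thus $0\le\tilde r_k\le b$ and $|\tilde d_k|\le b$. The confidence set $B_k$ consists of the kernels $\tilde p$ such that, at every $(z,s')$,
$$|\tilde p-\hat p_k|\le2\sqrt{\frac{\hat p_k(1-\hat p_k)L_p}{n_k}}+\frac{14L_p}{3n_k}.\tag{1}$$

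The candidate set is $\mathcal Q_k=\{q^\pi(\tilde p):\pi\text{ a policy},\ \tilde p\in B_k\}$. Multiplying (1) by $q(z)$ makes it linear in the flows $q(z)\tilde p(s'|z)$. Hence $\mathcal Q_k$ is a linear image of a polytope, and is convex and compact (Rosenberg and Mansour, 2019; Jin et al., 2020).

Each $q\in\mathcal Q_k$ equals $q^{\pi^q}(\tilde p)$ for some $\tilde p\in B_k$. Here $\pi^q_h(a|s)\propto q(s,a,h)$, with an arbitrary choice at states of zero mass.

### 4.2 Surrogate Objective Function

Let $\Phi(x)=e^{\beta x}-1$. After playing $\pi^{q_k}$, the algorithm computes
$$\lambda_k=\lambda_{k-1}+\alpha[\tilde d_k^\top q_k]^+,\qquad 
\nabla_k=\alpha\bigl(-\tilde r_k+\Phi'(\lambda_k)\,\theta_k\tilde d_k\bigr),\tag{2}$$
where $\theta_k\in[0,1]$ is any subgradient of $[\cdot]^+$ at $\tilde d_k^\top q_k$. This is the (sub)gradient at $q_k$ of the surrogate
$$f_k(q)=\alpha\bigl(-\tilde r_k^\top q+\Phi'(\lambda_k)[\tilde d_k^\top q]^+\bigr)-\tfrac12\|q-q_k\|^2 .$$
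The surrogate is not convex. Our proof uses only (2).

### 4.3 Optimistic OMD

**Algorithm 1 (OMDPD).** Choose $q_1,\hat q_2\in\mathcal Q_1$. Set $\tilde r_1=\tilde d_1=\nabla_0=\nabla_1=0$ and $\lambda_1=0$, and play $\pi^{q_1}$. For $k=2,\dots,K$:

1. Compute $q_k=\arg\min_{q\in\mathcal Q_k}\ \eta_k\langle\nabla_{k-1},q\rangle+\mathcal D(q,\hat q_k)$.
2. Play $\pi_k=\pi^{q_k}$, observe the feedback, and compute (2).
3. Compute $\hat q_{k+1}=\arg\min_{q\in\mathcal Q_k}\ \eta_k\langle\nabla_k,q\rangle+\mathcal D(q,\hat q_k)$.

**Remark 4.1 (Relation to the printed algorithm).** There are three differences.

(a) Step 1 predicts with $\nabla_{k-1}$, as the proof of Lemma 5.8 of Zhu et al. does. Their pseudocode predicts with $\nabla f_{k-1}(\hat q_k)$. With that prediction the theorem is false (Appendix C).

(b) Step 1 chooses $q_k$ in $\mathcal Q_k$, as in their Section 4.1 and Lemma 5.10. Their pseudocode has $\mathcal Q_{k-1}$.

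(c) For stochastic costs only, we double $L_\delta$. The union bound over Hoeffding's inequality needs this because costs range over $[-1,1]$. The printed constant suffices if each cost entry lies in a fixed interval of length one.

The original proof also needs (b) and (c). We make no claim about the variants that omit them.

## 5 Main Result

**Theorem 5.1.** *Let $\sigma_k=\bigl(\sum_{i=1}^k\|\nabla_i-\nabla_{i-1}\|^2\bigr)^{1/2}$, and run Algorithm 1 with*
$$\alpha=\frac1{2bSAH},\qquad\beta=\frac{SAH}{8\sqrt{\mathcal C}\sqrt{6SAHK}},\qquad\eta_k=\frac{\sqrt{\mathcal C}}{\max\{1,\sigma_{k-1}+\sigma_{k-2}\}} .$$
*Put*
$$\mathcal E=43\,bL\sqrt{\mathcal NSAH^3K}+980\,bL^2S^2AH^2,\qquad M=\frac1{\alpha\beta}=16\,b\sqrt{6\,\mathcal C\,SAHK}.$$
*In either cost setting, with probability at least $1-2\delta$,*
$$\mathrm{Regret}(K)\le H+\mathcal E+\tfrac14M+2bSAH,$$
$$\mathrm{Violation}(K)\le H+\mathcal E+M\ln(2K+1/\beta).$$
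*In particular, both are $\tilde O\bigl(\sqrt{\mathcal NSAH^3K}+S^2AH^2+\sqrt{\mathcal C}\sqrt{SAHK}\bigr)$.*

**Remark 5.2.** These bounds imply those of Zhu et al., whose additive term is $S^2AH^3$. As in their paper, $\tilde O$ hides logarithmic factors in $S,A,H,K,\mathcal C$ and $1/\delta$. Neither Slater's condition nor a known safe policy is assumed.

### 5.1 Sketch of the Theoretical Analysis

If $K<SAH$, both quantities are at most $HK\le\mathcal E$. **We assume $K\ge SAH$ from now on.**

We measure the uncertainty met in episode $k$ by one number,
$$u_k=\sum_z\frac{\bar q_k(z)}{n_k(z)} .$$
The first lemma shows that $\sum_ku_k$ grows logarithmically in $K$. The second bounds the model error of episode $k$ in terms of $u_k$. The third bounds regret and violation inside the model.

**Lemma 5.3 (Good event).** *With probability at least $1-2\delta$, all of the following hold:*

1. *$|\hat r_k-\bar r|\le\sqrt{L/n_k}$ for all $k$, and likewise $|\hat d_k-\bar d|\le\sqrt{L/n_k}$ for stochastic costs;*
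2. *$p\in B_k$ for all $k$;*
3. *$\sum_{k=1}^Ku_k\le2SAHL$.*

The proof is in Appendix A. The rest of the argument is deterministic on this event. Items 1 and 2 give, for every $k\ge2$,
$$q^*\in\mathcal Q_k,\qquad\bar r^\top q^*\le\tilde r_k^\top q^*,\qquad\tilde d_k^\top q^*\le c_k^\top q^*\le0 .\tag{3}$$

### 5.2 Proof of the Main Theorem

For $k\ge2$, let
$$\varepsilon_k=\max\bigl\{|\tilde r_k^\top q_k-\bar r^\top\bar q_k|,\ |\tilde d_k^\top q_k-c_k^\top\bar q_k|\bigr\}.$$
The first episode contributes at most $H$ to either measure. By (3),
$$\mathrm{Regret}(K)\le H+\sum_{k=2}^K\varepsilon_k+\sum_{k=2}^K\tilde r_k^\top(q^*-q_k),$$
$$\mathrm{Violation}(K)\le H+\sum_{k=2}^K\varepsilon_k+\sum_{k=2}^K[\tilde d_k^\top q_k]^+ .$$
In each line the first sum is the estimation error, which (4) below bounds by $\mathcal E$. The second sum is the optimization error, which Lemma 5.5 bounds. Substituting these bounds proves the theorem. ∎

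### 5.3 Upper Bound of Estimation Error

**Lemma 5.4 (Trajectory comparison).** *Suppose $p,\tilde p\in B_k$. Let $P$ and $\tilde P$ be the laws of the trajectory $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ of $\pi_k$ under $p$ and $\tilde p$. Then*
$$\|P-\tilde P\|_1\le28\sqrt{\mathcal NLu_k}+490\,SLu_k .$$

The proof is in Appendix B.1. Apply the lemma to a kernel $\tilde p\in B_k$ with $q_k=q^{\pi_k}(\tilde p)$. Each of the $H$ layers of an occupancy measure is a marginal of the trajectory law, so $\|q_k-\bar q_k\|_1\le H\|P-\tilde P\|_1$.

Let $(\tilde g,g)$ be $(\tilde r_k,\bar r)$ or $(\tilde d_k,c_k)$. Then $|\tilde g|\le b$ and $|\tilde g-g|\le2\sqrt{L/n_k}$. By Cauchy–Schwarz,
$$|\tilde g^\top q_k-g^\top\bar q_k|\le|\tilde g^\top(q_k-\bar q_k)|+|(\tilde g-g)^\top\bar q_k|\le bH\|P-\tilde P\|_1+2\sqrt{LHu_k}.$$
Hence $\varepsilon_k\le bH\bigl(30\sqrt{\mathcal NLu_k}+490SLu_k\bigr)$. Lemma 5.3 gives $\sum_ku_k\le2SAHL$, and so $\sum_k\sqrt{u_k}\le\sqrt{2SAHLK}$. Since $30\sqrt2<43$,
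$$\sum_{k=2}^K\varepsilon_k\le\mathcal E.\tag{4}$$

### 5.4 Upper Bound of Optimization Error

**Lemma 5.5.** *If $q^*\in\mathcal Q_k$ and $\tilde d_k^\top q^*\le0$ for all $k\ge2$, then*
$$\sum_{k=2}^K\tilde r_k^\top(q^*-q_k)\le\tfrac14M+2bSAH,\qquad\sum_{k=2}^K[\tilde d_k^\top q_k]^+\le M\ln(2K+1/\beta).$$

The hypotheses hold by (3). The proof, in Appendix B.2, bounds the single sum $\sum_k\langle\nabla_k,q_k-q^*\rangle$ from above and from below.

## 6 Conclusion

The guarantees of OMDPD follow from standard concentration, a comparison of trajectory laws and a telescoping argument. The comparison uses only the form of the confidence set (1). It therefore applies to any algorithm that selects its models from such a set.

## References

- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities.* Oxford University Press, 2013.
- Chen, L. and Luo, H. Finding the stochastic shortest path with low regret: The adversarial cost and unknown transition case. arXiv:2102.05284, 2021.
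- Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- Foster, D. J., Han, Y., Qian, J., and Rakhlin, A. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024.
- Jin, C., Jin, T., Luo, H., Sra, S., and Yu, T. Learning adversarial Markov decision processes with bandit feedback and unknown transition. *ICML*, 2020.
- Kabanov, Yu. M., Liptser, R. Sh., and Shiryaev, A. N. On the variation distance for probability measures defined on a filtered space. *Probability Theory and Related Fields*, 71, 1986.
- Lekeufack, J. and Jordan, M. I. An optimistic algorithm for online convex optimization with adversarial constraints. arXiv:2412.08060, 2024.
- Levy, O., Rosenberg, A., Cohen, A., and Mansour, Y. Towards minimax optimal regret bounds for stochastic contextual MDPs. arXiv:2612.39355, 2026.
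- Rakhlin, A. and Sridharan, K. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.
- Rosenberg, A. and Mansour, Y. Online convex optimization in adversarial Markov decision processes. *ICML*, 2019.
- Sinha, A. and Vaze, R. Optimal algorithms for online convex optimization with adversarial constraints. arXiv:2310.18955, 2024.
- van der Vaart, A. W. *Asymptotic Statistics.* Cambridge University Press, 1998.
- Yu, K., Lee, J., and Lee, D. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.
- Yu, K., Wei, H., and Lee, D. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927, 2026.
- Zhang, M. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
- Zhu, J., Yu, K., Lee, D., Liu, X., and Wei, H. An optimistic algorithm for online CMDPs with anytime adversarial constraints. *ICML*, 2025. arXiv:2505.21841.

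## Appendix A. Optimistic Estimates: Proof of Lemma 5.3

The argument is standard. We use two facts about the average of $n$ i.i.d. variables (Boucheron et al., 2013, Chapter 2). Let $x$ be its absolute deviation from its mean.

- *Hoeffding.* If the variables lie in an interval of length $w$, then $\Pr[x>t]\le2e^{-2nt^2/w^2}$.
- *Bernstein.* If they are Bernoulli$(\rho)$, then $nx^2\le2t\bigl(\rho(1-\rho)+x/3\bigr)$ with probability at least $1-2e^{-t}$.

Items 1 and 2 are trivial at an unvisited $z$. The successive observations at each $z$ can be taken from an i.i.d. sequence, so it suffices to take a union bound over $z$ and the sample size $n\le K$.

**Item 1.** By Hoeffding's inequality and the choice of $L$, each of the at most $2SAHK$ estimates fails with probability at most $2e^{-L_\delta}$. The total is at most $\delta/3$.

**Item 2.** Let $\rho=p(s'|z)$, let $\hat\rho$ be its estimate from $n$ samples, and let $\ell=L_p/n$. Apply Bernstein's inequality with $t=3L_p/2$, and use $\rho(1-\rho)\le\hat\rho(1-\hat\rho)+x$. This gives
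$$x^2\le3\ell\hat\rho(1-\hat\rho)+4\ell x,\qquad\text{so}\qquad x\le\sqrt{3\ell\hat\rho(1-\hat\rho)}+4\ell,$$
which implies (1). Since $e^{L_p}\ge SK\ge S^2$, the total failure probability is at most
$$2S^2AHKe^{-3L_p/2}=\tfrac\delta3\,Se^{-L_p/2}\le\tfrac\delta3 .$$

**Item 3.** Let $X_k\in[0,H]$ be the sum of $1/n_k(z)$ along the trajectory of episode $k$. Its mean given the past is $u_k$. Summing over the visits to each $z$ gives $\sum_kX_k\le SAH(2+\ln K)$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E[e^{-X_k/H}\mid\text{past}]\le e^{-u_k/(2H)}$. Therefore $\mathbb E\exp\bigl(\sum_k(u_k/2-X_k)/H\bigr)\le1$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_ku_k\le2SAH(2+\ln K)+2H\ln(1/\delta)\le2SAHL .$$

The three failure probabilities sum to less than $2\delta$. ∎

## Appendix B. Proofs of the Key Lemmas

### B.1 Proof of Lemma 5.4

**Square roots.** Fix $(z,s')$ and put $\ell=L/n_k(z)$. Let $t=|\sqrt{\tilde p}-\sqrt{\hat p_k}|$ at this entry. If $t>0$, divide (1) by $\sqrt{\tilde p}+\sqrt{\hat p_k}\ge\max\{t,\sqrt{\hat p_k}\}$. Since $L_p\le L$, this gives $t\le2\sqrt\ell+14\ell/(3t)$, which forces $t\le\frac72\sqrt\ell$. The same holds with $p$ in place of $\tilde p$. Hence
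$$\Bigl(\sqrt{\tilde p(s'|z)}-\sqrt{p(s'|z)}\Bigr)^2\le\frac{49L}{n_k(z)}.\tag{5}$$

**Two moments.** Draw a trajectory from $P$, write $z_h=(s_h,a_h,h)$, and define
$$y_h=\sqrt{\frac{\tilde p(s_{h+1}|z_h)}{p(s_{h+1}|z_h)}}-1 .$$
Let $\mathbb E_h$ denote expectation given the trajectory up to $z_h$. With both kernels evaluated at $(s'|z_h)$,
$$\mathbb E_h\,y_h^2=\sum_{s':\,p>0}(\sqrt{\tilde p}-\sqrt p)^2,\qquad 
\mathbb E_h\,y_h=\sum_{s'}\sqrt{p\tilde p}-1=-\frac12\sum_{s'}(\sqrt{\tilde p}-\sqrt p)^2 .$$
The first sum has at most $\mathcal N$ terms and the last has $S$. The martingale differences $y_h-\mathbb E_hy_h$ are orthogonal and have second moments at most $\mathbb Ey_h^2$. With $v=49Lu_k$, (5) therefore gives
$$\mathbb E\sum_hy_h^2\le\mathcal Nv,\qquad\mathbb E\Bigl|\sum_hy_h\Bigr|\le\sqrt{\mathcal Nv}+\tfrac12Sv.\tag{6}$$

**A scalar inequality.** For any real numbers $y_1,\dots,y_H$,
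$$\Bigl[1-\prod_h(1+y_h)^2\Bigr]^+\le2\Bigl|\sum_hy_h\Bigr|+4\sum_hy_h^2.\tag{7}$$
If some $y_h<-\frac12$, the right side exceeds 1 and (7) holds. Otherwise $\ln(1+y_h)\ge y_h-y_h^2$ for every $h$. Then $e^x\ge1+x$ shows that the product is at least $1+2\sum_hy_h-2\sum_hy_h^2$, which again gives (7).

The initial distribution and the policy cancel in the likelihood ratio, so $\tilde P/P=\prod_h(1+y_h)^2$ on the support of $P$. By (6), (7) and $\mathcal N\le S$,
$$\|P-\tilde P\|_1=2\,\mathbb E\bigl[1-\tilde P/P\bigr]^+\le4\sqrt{\mathcal Nv}+10Sv .$$
Substituting $v=49Lu_k$ proves the lemma. ∎

### B.2 Proof of Lemma 5.5

All sums run over $2\le k\le K$. Put
$$R=\sum_k\tilde r_k^\top(q^*-q_k),\qquad T=\sum_k\langle\nabla_k,q_k-q^*\rangle .$$

**Lower bound on $T$.** We have $\theta_k\tilde d_k^\top q_k=[\tilde d_k^\top q_k]^+$ and $\theta_k\tilde d_k^\top q^*\le0$. By (2) and the convexity of $\Phi$,
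$$T\ge\alpha R+\sum_k\Phi'(\lambda_k)(\lambda_k-\lambda_{k-1})\ge\alpha R+e^{\beta\lambda_K}-1.\tag{8}$$

**Upper bound on $T$.** If $x$ minimizes $\eta_k\langle g,\cdot\rangle+\mathcal D(\cdot,\hat q_k)$ on $\mathcal Q_k$, first-order optimality gives, for all $y\in\mathcal Q_k$,
$$\eta_k\langle g,x-y\rangle\le\langle\nabla U(x)-\nabla U(\hat q_k),y-x\rangle=\mathcal D(y,\hat q_k)-\mathcal D(y,x)-\mathcal D(x,\hat q_k).$$
This does not require $\hat q_k\in\mathcal Q_k$. Write
$$D_k=\mathcal D(q^*,\hat q_k),\qquad e_k=\|\nabla_k-\nabla_{k-1}\|,\qquad m_k=\|q_k-\hat q_{k+1}\| .$$
Adding the instances $(g,x,y)=(\nabla_{k-1},q_k,\hat q_{k+1})$ and $(\nabla_k,\hat q_{k+1},q^*)$ yields
$$\langle\nabla_k,q_k-q^*\rangle\le\frac{D_k-D_{k+1}}{\eta_k}+e_km_k-\frac{m_k^2}{2\eta_k}.$$
Now use $e_km_k\le\frac12\eta_{k+1}e_k^2+m_k^2/(2\eta_{k+1})$. Since $e_k^2=\sigma_k^2-\sigma_{k-1}^2$, $m_k^2\le2\mathcal C$ and $\eta_{k+1}\le\eta_k$,
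$$e_km_k-\frac{m_k^2}{2\eta_k}\le\frac{\sqrt{\mathcal C}}2(\sigma_k-\sigma_{k-1})+\mathcal C\Bigl(\frac1{\eta_{k+1}}-\frac1{\eta_k}\Bigr).$$
As $0\le D_k\le\mathcal C$, summation by parts gives $\sum_k(D_k-D_{k+1})/\eta_k\le\mathcal C/\eta_{K+1}$. Hence
$$T\le\frac{2\mathcal C}{\eta_{K+1}}+\frac{\sqrt{\mathcal C}}2\sigma_K\le\frac92\sqrt{\mathcal C}\,\max\{1,\sigma_K\}.$$

Since $\lambda_k$ is nondecreasing, $\|\nabla_k\|\le\alpha b\sqrt{SAH}\,(1+\Phi'(\lambda_K))$. Thus
$$\sigma_K\le(1+\Phi'(\lambda_K))\sqrt{K/(SAH)},$$
and the right side is at least 1 because $K\ge SAH$. The choice of $\beta$ gives $\frac92\sqrt{\mathcal CK/(SAH)}=\frac9{16\sqrt6\,\beta}\le\frac1{4\beta}$. Therefore
$$T\le\frac{1+\Phi'(\lambda_K)}{4\beta}=\frac1{4\beta}+\frac14e^{\beta\lambda_K}.\tag{9}$$

**Combining the bounds.** By (8) and (9),
$$\alpha R+\tfrac34e^{\beta\lambda_K}\le1+\frac1{4\beta}.$$
Dropping the exponential gives $R\le2bSAH+M/4$. Using instead $\alpha R\ge-\alpha bHK\ge-K/2$ gives $e^{\beta\lambda_K}\le2K+1/\beta$. Hence
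$$\sum_k[\tilde d_k^\top q_k]^+=\lambda_K/\alpha\le M\ln(2K+1/\beta).\qquad∎$$

## Appendix C. The Printed Prediction Step

This appendix justifies Remark 4.1(a). The proof of Theorem 5.1 does not use it.

**Proposition C.1.** *Suppose that Step 1 uses $\nabla f_{k-1}(\hat q_k)$ in place of $\nabla_{k-1}$. For every large $K$ there are $\delta\in[0.1,0.3]$ and an instance with $S=H=\mathcal C=1$, $A=2$ and a cost sequence fixed in advance, on which every run has regret $0.98K-\tilde O(\sqrt K)$.*

*Proof.* With one state and adversarial costs, (b) and (c) of Remark 4.1 play no role. Take $U=\frac12\|\cdot\|^2$, deterministic rewards $(1,0)$ and costs $d_k=\gamma_k(0.02,-0.98)$. For $q=(x,1-x)$ the cost is $\gamma_k(x-0.98)$, so the comparator earns $0.98$ per episode. Choose $\delta$ so that $L\in\mathbb Z+\frac12$, which is possible because $\ln3>1$. Note that $\alpha=1/(4b)=\Theta(L^{-1/2})$.

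Write $\Delta_k=\tilde r_k(1)-\tilde r_k(2)$ and $w_k=\Phi'(\lambda_k)$. We follow the run with $\eta_k\equiv1$ and check at the end that this is the prescribed rate. With $\operatorname{clip}$ denoting projection onto $[0,1]$, the updates are
$$\hat x_{k+1}=\operatorname{clip}\Bigl(\hat x_k+\tfrac\alpha2\bigl(\Delta_k-w_k\gamma_k\mathbf 1\{x_k>0.98\}\bigr)\Bigr),$$
$$x_{k+1}=\operatorname{clip}\Bigl(2\hat x_{k+1}-x_k+\tfrac\alpha2\bigl(\Delta_k-w_k\gamma_k\mathbf 1\{\hat x_{k+1}>0.98\}\bigr)\Bigr).$$

*Phase 1.* Set $\gamma_k=0$ for $k\le\sqrt K$. While $k\ge L^4$ and action 2 has at most $L-\frac12$ visits, we have $\Delta_k\le-1/(5L)$. This drives $\hat x$ and $x$ to 0 within $O(L/\alpha)$ episodes. So action 2 reaches $L+\frac12$ visits within $\operatorname{polylog}K$ episodes.

From then on $\Delta_k\ge1/(5L)$, which drives both iterates to 1. The phase ends with $x=\hat x=1$ and more than $L$ visits to action 1. Thus $1/(5L)\le\Delta_k\le2$ in all later episodes.

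*Phase 2.* Set $\gamma_k=L^{-2}$ until $w_k\ge10/\alpha$. Here $w_k\gamma_k=O(L^{-3/2})<\Delta_k$, so both iterates stay at 1. Each episode multiplies $w_k$ by $\exp(0.02\,\alpha\beta L^{-2})$. The phase therefore has a deterministic length $\tilde O(\sqrt K)$ and ends with $\alpha w_k=10+o(1)$.

*Phase 3.* For one episode $t$, set $\gamma_t=1/500$. Then $\hat x_{t+1}=0.99+o(1)$ and $x_{t+1}=0.97+o(1)$.

*Phase 4.* Set $\gamma_k=1$ for all $k>t$. If $x_k<0.98<\hat x_k$, then $w_k$ is unchanged and $\hat x_{k+1}\ge\hat x_k$. The argument of the second clip is then at most $2-5+o(1)$, so $x_{k+1}=0$. By induction the agent earns nothing after episode $t+1$, which gives the stated regret.

*The learning rate.* We bound the reward and cost contributions to $\sigma_K$ separately. First, $\|\tilde r_2-\tilde r_1\|^2\le2b^2$. After that, the empirical reward changes at most once, by 1, at a step where the bonuses do not change. Each of the two bonuses decreases by at most $\sqrt L$ in total, in steps of at most $0.3\sqrt L$. Hence
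$$\sum_{k\ge2}\|\tilde r_k-\tilde r_{k-1}\|^2\le2b^2+1+0.6L\le3b^2 .$$
The cost part of $\nabla_k$ is a multiple of $(0.02,-0.98)$. Its coefficient rises monotonically to $0.02+o(1)$ and then drops to 0 for good. By the triangle inequality,
$$\sigma_K\le\sqrt3/4+0.04+o(1)<\tfrac12 .$$
So the prescribed rate is $\eta_k=1$ throughout. ∎
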